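\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\den}{\operatorname{den}}

\title{Multi-objective Bandits and Games:\\ Optimizing the Generalized Gini Index Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent that collects vector-valued costs and minimizes the Generalized Gini Index (GGI) of their expectation, in the worst case over an adversarial environment. Without the adversary, the optimal policy solves a linear program. We prove that with an adversary, no algorithm can decide whether a given GGI level can be guaranteed. This holds for single-state problems with two objectives and for turn-based stochastic games with three, for every rational discount factor and all non-uniform rational weights. Both numbers of objectives are the smallest possible. In particular, achievability in multi-objective stochastic games is undecidable, which answers a question left open by Chen et al.\ (2013). We also construct a game that has optimal policies but no computable one, and show that the attainability of a given regret bound is undecidable.
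\end{abstract}

\section{Introduction}

In many sequential decision problems an action has several costs at once, for instance the wear of each cell of a battery or the delay of each user of a network. A good policy keeps these costs both low and balanced. The Generalized Gini Index (GGI) of \citet{Wey81} expresses the two requirements in one convex criterion.

\citet{BSWM17} studied this criterion in stochastic multi-armed bandits. Their starting point is that the optimal policy of a known instance can be computed by a linear program. They propose reinforcement learning as the next step, and they relate their model to approachability, in which costs are influenced by an adversary. Adding states alone preserves the linear program \citep{OPW13,SWZ20}. Adding an adversary alone leaves the long-run limit well understood \citep{Bla56}.

Much less is known about the optimal policy against an adversary when time matters, either through discounting or through irreversible transitions. For turn-based stochastic games, \citet{CFKSW13} left open whether one can decide if a randomized policy can meet several expected-value bounds simultaneously. \citet{BF16} proved decidability for two objectives in stopping and discounted games. \citet{ACKWW20} gave an approximation algorithm for any number of objectives. As far as we know, the general question has remained open.

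In this paper we show that the answer is negative, and we determine exactly where undecidability begins. For discounted costs, the problem of deciding whether a given GGI level can be guaranteed has the following status. The entries in bold are new.
\begin{center}
\begin{tabular}{l|ccc}
 & uniform weights & other weights, & other weights,\\
 & & 2 objectives & $\ge3$ objectives\\ \hline
one state, simultaneous moves & decidable & \textbf{undecidable} & \textbf{undecidable}\\
many states, turn-based & decidable & decidable & \textbf{undecidable}
\end{tabular}
\end{center}
The games are finite, known to both players and fully observed. We further show that optimal policies can be uncomputable, and that computing the optimal value to high precision is PSPACE-hard with three objectives and a finite horizon.

The obstacle to such a result is randomization. It makes the set of attainable cost vectors convex, so the agent can blur any discrete computation that we try to impose. Our solution is to store the state of a counter machine as the point at which a line touches a parabola. Strict convexity makes blurring costly, and linear constraints on cost vectors suffice to move the point.

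Sections~\ref{sec:setup}--\ref{sec:ggi} introduce the model and the criterion. Sections~\ref{sec:opt} and~\ref{sec:regret} state the results on optimal policies and on regret. Section~\ref{sec:red} presents the reductions. Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:conc} concludes.

\section{Formal setup}\label{sec:setup}

A \emph{$D$-objective game} has finitely many states, one of which is initial. In state $s$, the learner picks an arm $k$ and the adversary simultaneously picks a move $j$, both from finite sets. The learner pays $\mu(s,k,j)\in[0,1]^D$, and the next state is drawn from $P(\cdot\mid s,k,j)$. All data are rational. Both players know the game and observe the whole past.

A \emph{bandit game} has a single state. A game is \emph{turn-based} if in each state one of the players has only one choice.

The learner's policy $\pi$ and the adversary's strategy $\nu$ may be randomized and history-dependent. Let $X^{(t)}$ be the cost in round $t$, and fix a rational discount factor $\gamma\in(0,1]$. We write
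\[
J^{(T)}(\pi,\nu)=\E\sum_{t=1}^T\gamma^{t-1}X^{(t)},\qquad\text{and}\qquad J=\lim_{T\to\infty}J^{(T)}\quad\text{if }\gamma<1 .
\]
In intermediate constructions we allow arbitrary rational costs. They are rescaled into $[0,1]^D$ at the end.

\section{Multi-objective optimization}\label{sec:mo}

We write $y\preceq z$ for the componentwise order. The \emph{worst-case vector} of a policy $\pi$ started in state $s$ has components
\[
y_d(\pi,s)=\sup_\nu J_d(\pi,\nu),\qquad d=1,\dots,D ,
\]
and $y^{(T)}$ is defined from $J^{(T)}$ in the same way. A vector $z$ is \emph{achievable} if $y(\pi,s)\preceq z$ for some $\pi$, where $s$ is the initial state. The minimal achievable vectors form the Pareto front.

Let $\alpha$ be the distribution of the first arm under $\pi$, and let $\pi^{k,j,s'}$ be the continuation of $\pi$ after one round. The adversary can optimize separately after each outcome of that round, so
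\begin{equation}\label{eq:rec}
y_d(\pi,s)=\max_j\sum_k\alpha_k\Big(\mu_d(s,k,j)+\gamma\sum_{s'}P(s'\mid s,k,j)\,y_d(\pi^{k,j,s'},s')\Big).
\end{equation}
The same identity links $y^{(T+1)}$ to $y^{(T)}$.

\section{Generalized Gini Index}\label{sec:ggi}

Fix rational weights $w_1\ge\dots\ge w_D\ge0$ with sum $1$. The GGI of $z\in\R^D$ is
\[
G_w(z)=\max_{\sigma}\sum_{d=1}^D w_{\sigma(d)}z_d ,
\]
where $\sigma$ ranges over all permutations. Uniform weights give the mean cost, and $w=(1,0,\dots,0)$ gives the largest cost. Note that $G_w(c\one+\varepsilon z)=c+\varepsilon G_w(z)$ for $\varepsilon\ge0$. The next lemma lets us treat all non-uniform weights at once.

\begin{lemma}\label{lem:embed}
Let $w$ be non-uniform. There is a rational linear map $E_2:\R^2\to\R^D$ with $G_w(E_2z)=\max(z_1,z_2)$. If $D\ge3$, there is a rational linear map $E_3:\R^3\to\R^D$ with $G_w(E_3z)\ge\max(z_1,z_2,z_3)$.
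\end{lemma}
\begin{proof}
The value $G_w(u,v,\dots,v)$ is the maximum of $w_1u+(1-w_1)v$ and $w_Du+(1-w_D)v$. These two forms are independent because $w_1\ne w_D$, and inverting them gives $E_2$.

Differences of permutations of $w$ include a nonzero multiple of each $e_d-e_{d'}$, and $w$ has nonzero sum. Hence the permutations of $w$ span $\R^D$. Take three independent ones as the rows of a matrix, and let $E_3$ be a right inverse.
\end{proof}

\section{Optimal policy}\label{sec:opt}

In this section $\gamma<1$. The optimal value of a game is
\[
v^*=\min_\pi\sup_\nu G_w\big(J(\pi,\nu)\big).
\]
The minimum is attained, because policies form a compact set in the product topology and discounting makes the objective continuous. The \emph{threshold problem} asks, for a given game and a rational $\theta$, whether $v^*\le\theta$.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$, $D\ge2$ and $w$.
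\begin{enumerate}
\item[(a)] If $w$ is non-uniform, the threshold problem is undecidable for bandit games.
\item[(b)] If $w$ is non-uniform and $D\ge3$, it is undecidable for turn-based games.
\item[(c)] It is decidable if $w$ is uniform, and it is decidable for turn-based games if $D=2$.
\end{enumerate}
In cases (a) and (b) the problem is $\Pi^0_1$-complete, that is, equivalent to non-halting.
\end{theorem}

Part (c) follows from known results, and is included to show that (a) and (b) are sharp.

Call a policy \emph{computable} if an algorithm, given a history, can compute its arm probabilities to any requested precision.

\begin{theorem}\label{thm:policy}
Fix $\gamma\in(0,1)$, $D\ge3$ and a non-uniform $w$.
\begin{enumerate}
\item[(a)] There is a turn-based game in which no computable policy is optimal.
\item[(b)] Given a turn-based game and $n$ in unary, computing $v^*$ to within $2^{-n}$ is PSPACE-hard. This holds even if the only cycle of the game is the loop at an absorbing state.
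\end{enumerate}
\end{theorem}

\section{Regret}\label{sec:regret}

Discounting is not the cause of these results. Consider a bandit game with $\gamma=1$, and let $\bar X^{(T)}=\frac1T\sum_{t\le T}X^{(t)}$. By the classical theory \citep{Bla56,AM95}, the value $\min_\pi\sup_\nu G_w(\E\bar X^{(T)})$ converges to a limit $v_\infty$. Define the regret of a policy by
\[
R^{(T)}(\pi)=\sup_\nu G_w\big(\E\bar X^{(T)}\big)-v_\infty .
\]

\begin{theorem}\label{thm:regret}
Fix $D\ge2$ and a non-uniform $w$. Given a bandit game and a rational $c$, it is undecidable whether some policy satisfies $R^{(T)}\le c/T$ for all $T$. This holds even for games in which $v_\infty=1/2$ and regret $O(1/T)$ is attainable.
\end{theorem}

\begin{rem}
Theorems~\ref{thm:main}(a) and~\ref{thm:regret} also hold when costs are random and the learner sees only the cost of the arm it pulls. Add $\pm\varepsilon_j\one$ with a fair random sign to the cost under move $j$, where the small rationals $\varepsilon_j$ make all outcomes of each arm distinct. The observed cost then reveals $j$, and the proofs only need an additional average over the sign.
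\end{rem}

\section{Reductions based on counter machines}\label{sec:red}

Both reductions go through a simple model with one real register. We give the constructions here and their proofs in the appendix.

\subsection{Scaling programs}

A \emph{scaling program} has finitely many nodes $s$, each with a rational \emph{curvature} $\kappa_s>0$ and a finite, possibly empty, set of rules. A rule of $s$ is either \emph{terminal}, or consists of a rational multiplier $a>0$ and children $s_i$ with rational weights $\omega_i>0$ such that
\begin{equation}\label{eq:bal}
\kappa_s=a^2\sum_i\omega_i\kappa_{s_i},\qquad\qquad \max(1,a)\sum_i\omega_i\le\gamma^5/2 .
\end{equation}
A \emph{configuration} is a pair $(s,x)$ with register $x>0$. A set $Z$ of configurations is \emph{invariant} if for every $(s,x)\in Z$ one of the following holds:
\begin{itemize}
\item $s$ has a terminal rule and $x=1$;
\item $s$ has a non-terminal rule with $(s_i,ax)\in Z$ for all its children.
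\end{itemize}

The first condition in \eqref{eq:bal}, which we call \emph{balance}, says that the parabola $\kappa_sx^2$ is the weighted sum of the parabolas $\kappa_{s_i}(ax)^2$. Their tangent lines then add up in the same way. The second condition makes the weights small enough to be realized in a game.

\subsection{Analysis}

The theorems are proved in four steps.

\medskip\noindent\textbf{Step 1.} We first compile a two-counter machine into a scaling program. Such a machine has finitely many labels, including a start label $s_0$ and a halting label with no outgoing transition. A transition $s\to s'$ increments a counter, decrements a counter (enabled only if it is positive), or tests a counter (enabled only if it is zero). In a \emph{deterministic} machine, exactly one transition is enabled at every configuration with a non-halting label.

By \citet{Min67}, it is undecidable whether a deterministic machine halts from zero counters. There is also a fixed deterministic machine for which halting from given counter values is undecidable. We may assume that a deterministic machine empties its counters before halting.

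Let $m=\lceil4/\gamma^5\rceil$, $m_1=m-1$ and $m_2=m$. Counter values $(n_1,n_2)$ are encoded by $x=m_1^{-n_1}m_2^{-n_2}$. For nonempty $A\subseteq\{1,2\}$, let
\[
U_A=\Big\{\prod_{i\in A}m_i^{-n_i}: n_i\in\mathbb Z_{\ge0}\Big\},\qquad U=U_{\{1,2\}} .
\]
To a transition on counter $i$ we attach a pair $(a,A)$. It is $(1/m_i,\{1,2\})$ for an increment, $(m_i,\{1,2\})$ for a decrement and $(1,\{3-i\})$ for a zero test. Since $m_1$ and $m_2$ are coprime, the transition is enabled at $x\in U$ if and only if $ax\in U_A$. The new register is then $ax$.

The nodes of the program are the labels and three \emph{guards} $g_A$. Let $N$ be the number of nodes, $\rho=1/(12N)$ and $\ell=\rho/m^2$. Labels have curvature $\ell^2$ and guards have curvature $\rho^2$. The rules are as follows.
\begin{itemize}
\item A transition $s\to s'$ with pair $(a,A)$ gives a rule of $s$ with multiplier $a$. Its children are $s'$, with weight $m^{-4}$, and $g_A$, with weight $m^{-4}(a^{-2}-m^{-4})$.
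\item The guard $g_A$ has a terminal rule. For each $i\in A$, it also has a rule with multiplier $m_i$ and the single child $g_A$ of weight $m_i^{-2}$.
\end{itemize}
The guard checks that the transition is enabled. It also supplies the curvature that the lightly weighted child $s'$ cannot provide.

\begin{lemma}\label{lem:prog}
These rules form a scaling program. For $x\in U$, the following are equivalent:
(i) the machine has an infinite run from $(s_0,x)$;
(ii) $(s_0,x)$ lies in an invariant set with registers at most $1$;
(iii) $(s_0,x)$ lies in a bounded invariant set.
Moreover, if $(g_A,x')$ lies in a bounded invariant set, then $x'\in U_A$.
\end{lemma}

\medskip\noindent\textbf{Step 2.} Next we turn the program of a deterministic machine into a two-objective bandit game. Number the nodes $0,\dots,N-1$ with $s_0=0$, and set
\[
p_s(x)=\tfrac12+2\rho s+\sqrt{\kappa_s}\,(x-1),\qquad x\in[0,1].
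\]
The intervals $p_s([0,1])$ lie in $[1/3,2/3]$ and are at least $\rho$ apart. Also $p_{s_0}(1)=1/2$.

Let $\eta=\ell^2/(2m^2)$. In this step only, give the halting label a terminal rule with \emph{bonus} $\beta_r=\eta/16$. All other rules have $\beta_r=0$. The domain $I_r$ of a rule $r$ is $\{1\}$ if $r$ is terminal, and $[0,\min(1,1/a)]$ otherwise. For $z\in\R^2$, let
\[
\Delta_z(p)=(1-p)z_1+pz_2-p(1-p) .
\]

An \emph{announcement} consists of a vector $z\in[0,1]^2$ and a vector $z^{r,i}\in[0,1]^2$ for each child $i$ of each rule $r$. We require, for every node $s$ and every rule $r$ of $s$, that
\begin{equation}\label{eq:ann}
\Delta_z\big(p_s(x)\big)\ \ge\ \beta_r+\sum_i\omega_i\,\Delta_{z^{r,i}}\big(p_{s_i}(ax)\big)\qquad\text{for all }x\in I_r .
\end{equation}
The sum is empty for terminal rules. For the other rules, the terms in $x^2$ cancel by balance, so it suffices to impose \eqref{eq:ann} at the endpoints of $I_r$. Announcements therefore form a rational polytope. It is nonempty, as it contains the point with $z=(1,1)$ and all $z^{r,i}=0$.

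The arms are the vertices of this polytope. The adversary's moves are the pairs $j=(r,i)$ and two further moves $j=1,2$, for which we fix $z^1=(0,1)$ and $z^2=(1,0)$. The cost of an arm under move $j$ is $z-\gamma z^j$. By mixing arms, the learner can realize any announcement in expectation.

\begin{proposition}\label{prop:bandit}
Let $\gamma\in(0,1]$, $x_0\in U$ and $p=p_{s_0}(x_0)$.
\begin{enumerate}
\item[(a)] If the machine does not halt from $(s_0,x_0)$, some policy has $y^{(T)}\preceq(p^2,(1-p)^2)$ for all $T$.
\item[(b)] If it halts, there is $\varepsilon_0>0$ such that, for all large $T$, every policy has $\Delta_{y^{(T)}}(p)\ge\varepsilon_0$.
\item[(c)] In both cases, every policy has $y^{(T)}\succeq0$, and some policy has $y^{(T)}\preceq\one$ for all $T$.
\end{enumerate}
\end{proposition}

The vector $z=(p^2,(1-p)^2)$ has $\Delta_z(p)=0$, so it cannot be guaranteed in case (b). The proof is in Appendix~\ref{app:bandit}.

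\medskip\noindent\textbf{Step 3.} With a third objective, simultaneous moves are no longer needed. Let $\gamma<1$ and take any scaling program. We build a turn-based game whose states include the nodes and an absorbing \emph{sink}. Costs are zero unless specified, and $B$ is a large constant fixed in the proof.

For $n\in\mathbb Q^3$ and a coordinate $d$ with $n_d\ne0$, the \emph{checkpoint} $(n,d)$ lasts two rounds. First the learner chooses to pay $Bn$ or $-Bn$. Then the adversary either \emph{passes} or \emph{audits}. After an audit, the learner pays one of the four vectors with coordinate $d$ equal to $0$ and the other coordinates equal to $\pm B$, and the game moves to the sink.

Let $n_0=(1,-1,1)$ and $z(s,x)=\kappa_s(-2x,0,x^2)$. At node $s$ the learner has the following arms.
\begin{itemize}
\item A terminal rule gives two arms, with costs $z(s,1)\pm Bn_0$, both leading to the sink.
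\item A rule with multiplier $a$ gives one arm, leading to two successive checkpoints. The first is $(n_0,2)$. The second is $((1,-1,1/a),3)$ if $a\ge1$, and $((a,-1,1),1)$ if $a<1$. The second pass leads to child $s_i$ with probability $q_i=\omega_i\max(1,a)/\gamma^5$, and to the sink with the remaining probability.
\end{itemize}
A node without rules has one arm, which leads to the sink. Put $\lambda(x)=(x,x+1,1)$.

\begin{proposition}\label{prop:turn}
A value of $B$ can be computed in polynomial time so that the following hold.
\begin{enumerate}
\item[(a)] If $(s,x)$ lies in an invariant set with registers at most $1$, some policy started in $s$ has $J(\pi,\nu)=z(s,x)$ for every $\nu$.
\item[(b)] For every policy and every configuration,
\[
\delta(\pi,s,x):=\lambda(x)^\top\big(y(\pi,s)-z(s,x)\big)\ge0 .
\]
The configurations at which some policy gives equality form a bounded invariant set.
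\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:turn}.

\medskip\noindent\textbf{Step 4.} Lemma~\ref{lem:embed} transfers the two propositions to GGI. This yields Theorems~\ref{thm:main}--\ref{thm:regret}; see Appendix~\ref{app:thm}.

\subsection{Consequences beyond GGI}

A game is \emph{stopping} if it reaches an absorbing state almost surely under all strategies. A point $z$ is \emph{approachable in expectation} if $\inf_\pi\limsup_T\sup_\nu\|\E\bar X^{(T)}-z\|=0$.

\begin{corollary}\label{cor}
The following problems are undecidable.
\begin{enumerate}
\item[(a)] For one fixed stopping turn-based game with three absorbing target states: given three rationals, can a randomized policy guarantee that each target is reached with at least the given probability?
\item[(b)] For one fixed turn-based game with three objectives: is a given rational point approachable in expectation?
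\item[(c)] For one fixed discounted bandit game with two objectives: is a given rational vector achievable?
\item[(d)] Given a discounted zero-sum repeated game with incomplete information on one side and two equally likely states of nature: is its value at most a given rational?
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:cor}. Part (a) settles the question of \citet{CFKSW13}.

\section{Related work}\label{sec:rel}

Convex criteria of average costs in stochastic bandits were studied by \citet{AD14} and, for GGI, by \citet{BSWM17}. Extensions to Markov decision processes include \citet{Che19}, \citet{SWZ20} and \citet{MG22}. In these models the attainable cost vectors form a polytope.

With an adversary, the main tool is approachability \citep{Bla56}; see \citet{MP13} for fast rates and \citet{MMOSZ26} for recent opportunistic guarantees. \citet{MS04} apply it to multi-criterion reinforcement learning under a recurrence assumption. \citet{YTZS21} apply it across the episodes of a Markov game. They distinguish approachability from \emph{satisfiability}, the existence of one policy that meets the target against every opponent. Satisfiability is the notion studied here. \citet{FLP18} give conditions for approachability in expectation in a class of games with absorbing states. By Corollary~\ref{cor}(b), no decidable condition covers all stochastic games.

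The closest work is on multi-objective stochastic games. \citet{CFKSW13} proved undecidability when the learner is restricted to \emph{deterministic} policies, also by simulating counter machines. For randomized policies, they showed that infinite memory can be necessary, and proved PSPACE-hardness with an unbounded number of objectives. \citet{BF16} proved the two-objective decidability result that we use in Theorem~\ref{thm:main}(c). Pareto fronts can be approximated to any accuracy, both in turn-based games \citep{ACKWW20} and in discounted repeated games \citep{KLW}. Our results concern exact and high-precision optimization, and are consistent with these algorithms.

Corollary~\ref{cor}(d) is about the model of \citet{AM95}. \citet{May67} found that its discounted value can have infinitely many kinks as a function of the prior. Undecidability is known for partially observed processes with an evolving hidden state \citep{MHC03}. In Corollary~\ref{cor}(d), the hidden information is a single bit that never changes.

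Our proofs use several classical ideas. Policies that carry a promised continuation vector follow \citet{APS90}. The lower bounds are a form of the splitting argument of \citet{AM95}. The promises in Step 2 are shifted quadratic scores \citep{Bri50}, and the encoding of counters as exponents is due to \citet{Min67}.

\section{Conclusion and future work}\label{sec:conc}

The optimal fair policy of a stochastic bandit is given by a linear program, but against an adversary no exact algorithm exists. For discounted costs we located the boundary completely: undecidability starts at two objectives with simultaneous moves and at three in turn-based games, for any weights that express a preference for fairness.

Two questions are not addressed by our proofs. One is the case of two objectives in turn-based games that are neither discounted nor stopping. The other is the criterion that takes the expectation of the GGI of realized costs, in place of the GGI of expected costs.

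\newpage
\appendix
\begin{center}{\Large Supplementary material}\end{center}

\section{Proof of Lemma~\ref{lem:prog}}

For a transition rule we have $1/m\le a\le m$, so both weights are positive and their sum is at most $2/m^2$. Since $\rho^2=m^4\ell^2$,
\[
a^2\big(m^{-4}\ell^2+m^{-4}(a^{-2}-m^{-4})\rho^2\big)=\ell^2 .
\]
Guard rules are clearly balanced. For every non-terminal rule, $\max(1,a)\sum_i\omega_i\le2/m\le\gamma^5/2$. This proves \eqref{eq:bal}.

Suppose that $(g_A,x')$ lies in a bounded invariant set, and follow the rules given by invariance. Each non-terminal rule multiplies the register by some $m_i\ge3$ with $i\in A$. So a terminal rule must be reached, with register $1$, and $x'\in U_A$.

Consequently, at a label configuration of such a set with register in $U$, the rule given by invariance is an enabled transition whose successor is again in the set. Thus (iii) implies (i). Given an infinite run, its configurations together with all $(g_A,x')$ with $x'\in U_A$ form an invariant set. Thus (i) implies (ii), which implies (iii). \qed

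\section{Proof of Proposition~\ref{prop:bandit}}\label{app:bandit}

\subsection*{Lower bounds}

Under move $d\in\{1,2\}$, component $d$ of the cost is $z_d\ge0$. The adversary can repeat this move, so $y^{(T)}\succeq0$ for every policy.

Let $F_T(s,x)=\inf_\pi\Delta_{y^{(T)}(\pi)}(p_s(x))$. We claim that for every rule $r$ of $s$ and every $x\in I_r$,
\begin{equation}\label{eq:F}
F_{T+1}(s,x)\ge\beta_r+\sum_i\omega_iF_T(s_i,ax).
\end{equation}

Fix a policy and write $y=y^{(T+1)}$. Let $(z,(z^j)_j)$ be the mean of its first announcement, which is itself an announcement. Let $y^j$ be the $T$-round worst-case vector of the continuation after move $j$, averaged over the first arm. By \eqref{eq:rec},
\[
e:=y-z\ \succeq\ \gamma(y^j-z^j)\qquad\text{for every move }j .
\]
Taking $j=d$ in component $d$ shows that $e\succeq0$.

Write $e(p')=(1-p')e_1+p'e_2$, $\bar p=p_s(x)$ and $\bar p_i=p_{s_i}(ax)$. These points lie in $[1/3,2/3]$, so $e(\bar p_i)\le2e(\bar p)$. Since $\sum_i\omega_i\le\gamma/2$,
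\[
e(\bar p)\ \ge\ \sum_i\frac{\omega_i}{\gamma}\,e(\bar p_i)\ \ge\ \sum_i\omega_i\big(\Delta_{y^{r,i}}(\bar p_i)-\Delta_{z^{r,i}}(\bar p_i)\big).
\]
Adding \eqref{eq:ann} gives $\Delta_y(\bar p)\ge\beta_r+\sum_i\omega_i\Delta_{y^{r,i}}(\bar p_i)$. As $\Delta_z$ is affine in $z$, we have $\Delta_{y^{r,i}}(\bar p_i)\ge F_T(s_i,ax)$. This proves \eqref{eq:F}.

For $x\in U_A$, applying \eqref{eq:F} to finitely many guard rules gives $F_T(g_A,x)\ge0$ for all large $T$. Suppose that the machine halts after $h$ transitions. Its final register is $1$. Applying \eqref{eq:F} along the run, and then to the bonus rule, gives
\[
F_T(s_0,x_0)\ge m^{-4h}\eta/16
\]
for all large $T$. This proves (b).

\subsection*{From offsets to policies}

Let $\Xi=\{0,1\}\cup\bigcup_sp_s([0,1])$. Consider a function $o:\Xi\to[-\rho^2/m^2,\eta]$ with $o(0)=o(1)=0$, and write $o(s,x)$ for $o(p_s(x))$.

For $\xi\in\Xi$ and a rule $r$ of any node $s$, let $x^*\in I_r$ minimize $|p_s(x)-\xi|$. We call $o$ an \emph{offset} if, for all $\xi$ and $r$,
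\begin{equation}\label{eq:off}
\big(p_s(x^*)-\xi\big)^2+o(\xi)\ \ge\ \beta_r+\sum_i\omega_i\,o(s_i,ax^*).
\end{equation}
Given an offset, define the promise
\[
b(\xi)=\big(\xi^2+o(\xi),\ (1-\xi)^2+o(\xi)\big)\in[0,1]^2 .
\]
Then $\Delta_{b(\xi)}(p')=(p'-\xi)^2+o(\xi)$. Also $b(0)=z^1$ and $b(1)=z^2$.

The vectors $z=b(\xi)$ and $z^{r,i}=b(p_{s_i}(ax^*))$ form an announcement. Indeed, $p_s(x^*)$ is the projection of $\xi$ on the interval $p_s(I_r)$. Hence for $x\in I_r$,
\[
(p_s(x)-\xi)^2\ge(p_s(x^*)-\xi)^2+\kappa_s(x-x^*)^2 .
\]
The last term vanishes for a terminal rule. For any other rule it equals $\sum_i\omega_i(p_{s_i}(ax)-p_{s_i}(ax^*))^2$, by balance. So \eqref{eq:ann} follows from \eqref{eq:off}.

The learner keeps a point $\xi_t\in\Xi$ and draws an arm whose mean is this announcement. After move $j$, it sets $\xi_{t+1}=p_{s_i}(ax^*)$ if $j=(r,i)$, $\xi_{t+1}=0$ if $j=1$, and $\xi_{t+1}=1$ if $j=2$. Given the past and the adversary's current move, the expected cost is $b(\xi_t)-\gamma b(\xi_{t+1})$. Therefore, against every adversary,
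\begin{equation}\label{eq:tele}
J^{(T)}=b(\xi_1)-\gamma^T\,\E\, b(\xi_{T+1})\ \preceq\ b(\xi_1).
\end{equation}

The right side of \eqref{eq:off} is always at most $\eta$. If $\xi\notin p_s([0,1])$, the left side is at least $\rho^2-\rho^2/m^2\ge\eta$. So \eqref{eq:off} only needs to be checked when $\xi=p_s(x)$ and $r$ is a rule of the same node $s$. In particular, the function equal to $\eta$ on $\Xi\setminus\{0,1\}$ is an offset. With \eqref{eq:tele}, this completes (c).

\subsection*{The offset of an infinite run}

Suppose that the machine does not halt from $(s_0,x_0)$. Let $\den x$ be the denominator of a rational $x$ in lowest terms. For guards and for labels $s$, define
\[
o(g_A,x)=\begin{cases}-\Big(\dfrac{\rho x}{m\den x}\Big)^2&\text{if }x\in\mathbb Q\setminus U_A,\\[2mm]0&\text{otherwise,}\end{cases}
\qquad
o(s,x)=\begin{cases}0&\text{if $(s,x)$ is on the run},\\ \eta x^4&\text{otherwise.}\end{cases}
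\]
We check \eqref{eq:off} for each kind of rule.

\emph{Rules of a guard $g_A$.} The right side is at most $0$, so we may assume that $x$ is rational and not in $U_A$.
\begin{itemize}
\item If $x\notin I_r$, then $x^*$ is $1$ or $1/m_i$, so $|x-x^*|\ge1/(m\den x)$. The left side is then nonnegative.
\item If $x\in I_r$, then $r$ has a multiplier $m_i$ with $i\in A$. We have $m_ix\notin U_A$ and $\den(m_ix)\le\den x$. Hence $m_i^{-2}o(g_A,m_ix)\le o(g_A,x)$.
\end{itemize}

\emph{The bonus rule.} The halting label is not on the run. If $x\ge1/2$, then $o(s,x)\ge\eta/16$. Otherwise the squared distance is at least $\ell^2/4\ge\eta$.

\emph{The rule of a transition $s\to s'$.} Here $x^*\le x$ and $a\le m$. So the child $s'$ contributes at most $m^{-4}\eta(ax^*)^4\le\eta x^4$ to the right side, and the guard contributes at most $0$. This settles the case where $(s,x)$ is off the run.

If $(s,x)$ is on the run and the transition is enabled, then $x^*=x$. By determinism $(s',ax)$ is on the run, and both sides are $0$.

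Finally, let $(s,x)$ be on the run with the transition disabled. Then $a$ and $1/x$ are integers, and $ax\notin U_A$.
\begin{itemize}
\item If $ax>1$, then $x-x^*=x-1/a\ge x/m$. The squared distance is at least $\ell^2x^2/m^2\ge\eta x^4$.
\item If $ax\le1$, then $x^*=x$ and $\den(ax)\le1/x$. The weight $\omega$ of the guard satisfies $\omega\rho^2a^2=\ell^2(1-a^2m^{-4})\ge\ell^2/2$. So the guard contributes at most $-\omega\rho^2a^2x^4/m^2\le-\eta x^4$, and the right side is at most $0$.
\end{itemize}

Thus $o$ is an offset. Since $o(s_0,x_0)=0$, \eqref{eq:tele} with $\xi_1=p$ proves (a). \qed

\section{Proof of Proposition~\ref{prop:turn}}\label{app:turn}

\subsection*{One checkpoint}

Say that a pair of vectors $(\lambda,\lambda')$ \emph{fits} the checkpoint $(n,d)$ if $\lambda\succeq\lambda'\succeq0$, the two vectors agree outside coordinate $d$, and $\lambda^\top n=0$. Such a pair has two properties.

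First, let $y$ be the worst-case vector of a policy at the start of the checkpoint, and let $y'$ be that of its continuation after a pass. Then
\begin{equation}\label{eq:S}
\lambda^\top y\ge\gamma^2\,\E\,\lambda'^\top y' ,
\end{equation}
where the expectation is over the learner's payment and the state that follows the pass. To see this, let $\tilde y$ be the worst-case vector at the adversary's turn. The payment is orthogonal to $\lambda$, so $\lambda^\top y=\gamma\,\E\lambda^\top\tilde y$. The option to audit gives $\tilde y_d\ge0$, so $\lambda^\top\tilde y\ge\lambda'^\top\tilde y$. The option to pass gives $\tilde y\succeq\gamma\,\E[y'\mid\text{payment}]$. Together these give \eqref{eq:S}.

Second, suppose that the learner has promised a total expected cost of exactly $z$. If $B$ is large enough, it can pay $(z_d/n_d)n$ in expectation and promise $z'=\gamma^{-2}(z-(z_d/n_d)n)$ for the time after the checkpoint. Since $z'_d=0$, it can pay $z'$ in expectation if audited. Moreover,
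\begin{equation}\label{eq:C}
\lambda^\top z=\gamma^2\lambda'^\top z' .
\end{equation}

For a rule with multiplier $a$ and any $x>0$, consecutive vectors in the following chains fit its two checkpoints:
\begin{align*}
a\ge1:&\qquad\lambda(x),\quad(x,\,x+1/a,\,1),\quad\lambda(ax)/a;\\
a<1:&\qquad\lambda(x),\quad(x,\,ax+1,\,1),\quad\lambda(ax).
\end{align*}
Both chains end at $\lambda(ax)/\max(1,a)$. Including the choice of the rule, the passage from a node to a child takes five rounds.

\subsection*{Part (a)}

Let $L(s,x)=z(s,x)+\R n_0$. The vectors $\lambda(x')$ span the plane orthogonal to $n_0$. Hence
\begin{equation}\label{eq:line}
z\in L(s,x)\iff\lambda(x')^\top z=\kappa_s(x^2-2xx')\ \text{ for all }x'>0 .
\end{equation}
At each node, the learner holds a configuration $(s,x)$ of the invariant set and a promise $z\in L(s,x)$ that has a zero coordinate. The first promise is $z(s,x)$, and the promise at the sink is $0$. The learner uses the rule given by invariance.

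If this rule is terminal, then $x=1$, and a mixture of its two arms pays $z$.

Otherwise the learner enters the first checkpoint with promise $z/\gamma$ and plays both checkpoints as above. The resulting promise $z''$ has a zero coordinate. By \eqref{eq:C},
\[
\lambda(x')^\top z=\frac{\gamma^5}{\max(1,a)}\,\lambda(ax')^\top z''\qquad\text{for all }x'>0 .
\]
At child $s_i$ the learner takes the promise $z^i=\kappa_{s_i}z''/\sum_jq_j\kappa_{s_j}$, so that $\sum_iq_iz^i=z''$. By balance, $\sum_jq_j\kappa_{s_j}=\max(1,a)\kappa_s/(\gamma^5a^2)$. Therefore
\[
\lambda(ax')^\top z^i=\frac{a^2\kappa_{s_i}}{\kappa_s}\lambda(x')^\top z=\kappa_{s_i}\big((ax)^2-2(ax)(ax')\big).
\]
By \eqref{eq:line}, $z^i\in L(s_i,ax)$, so the learner can continue from $(s_i,ax)$.

A point of $L(s,x)$ with $x\le1$ and a zero coordinate has sup-norm at most $4\kappa_s$. All other promises and mean payments are images of such points under finitely many explicit linear maps. So a computable $B$ of polynomial bit size makes all the required mixtures possible.

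In every round and for every move of the adversary, the current promise equals the expected cost plus $\gamma$ times the expected next promise. The promises are bounded, so $J=z(s,x)$.

\subsection*{Part (b)}

We have $\delta(\pi,s,x)=\lambda(x)^\top y(\pi,s)+\kappa_sx^2$. Since $y$ is bounded, $\delta$ is bounded below. It is also positive for all $x$ above a constant that depends only on the game. At a node without rules, $\delta=\kappa_sx^2>0$.

At any other node, \eqref{eq:rec} expresses $\delta(\pi,s,x)$ as an average over the learner's first arm. An arm of a terminal rule contributes $\kappa_s(x-1)^2$. By \eqref{eq:S}, the definition of $q_i$ and balance, the arm of a non-terminal rule contributes at least
\begin{equation}\label{eq:step}
\sum_i\omega_i\,\E\,\delta(\pi_i,s_i,ax).
\end{equation}
Here $\pi_i$ is the continuation policy on arrival at $s_i$, and the expectation is over the learner's two payments.

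Let $\underline\delta$ be the infimum of $\delta$ over all its arguments. Since $\sum_i\omega_i\le1/2$, we get $\underline\delta\ge\min(0,\underline\delta/2)$. As $\underline\delta$ is finite, $\underline\delta\ge0$.

Call $(\pi,s,x)$ \emph{tight} if $\delta(\pi,s,x)=0$. All the terms above are nonnegative, so we obtain the following.
\begin{quote}
$(\ast)$ Let $(\pi,s,x)$ be tight. Then $s$ has a rule. If $\pi$ uses a terminal rule with positive probability, then $x=1$. If it uses a non-terminal rule with positive probability, then $(\pi_i,s_i,ax)$ is tight for every child and every pair of payments of positive probability.
\end{quote}
Hence the configurations of tight triples form a bounded invariant set. \qed

\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:regret}}\label{app:thm}

Throughout, $\varepsilon>0$ is a rational small enough for the new costs to lie in $(0,1)^D$.

\paragraph{Theorem~\ref{thm:main}(a).} Take the game of Step 2 with $x_0=1$, so that $p=1/2$. Replace each cost $\mu$ by $\frac12\one+\varepsilon E_2\mu$. By Lemma~\ref{lem:embed}, the worst-case GGI of a policy becomes
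\[
\frac1{2(1-\gamma)}+\varepsilon\max(y_1,y_2),
\]
where $y$ refers to the original costs. Let $T\to\infty$ in Proposition~\ref{prop:bandit}. If the machine does not halt, some policy has $\max(y_1,y_2)\le1/4$. If it halts, every policy has $(y_1+y_2)/2\ge1/4+\varepsilon_0$. So $v^*\le\frac1{2(1-\gamma)}+\frac\varepsilon4$ if and only if the machine does not halt.

\paragraph{Theorem~\ref{thm:regret}.} Use the same construction with $\gamma=1$. The worst-case GGI of the expected average cost is $\frac12+\frac\varepsilon T\max_dy^{(T)}_d$. By Proposition~\ref{prop:bandit}(c), $v_\infty=1/2$ and regret $\varepsilon/T$ is attainable. By parts (a) and (b), regret $\varepsilon/(4T)$ is attainable for all $T$ if and only if the machine does not halt.

\paragraph{Theorem~\ref{thm:main}(b).} Apply Step 3 to the program of Step 1, starting at $s_0$. Let $z^0=z(s_0,1)$ and $\theta=\frac1{2(1-\gamma)}$. Replace every cost $\mu$, including the cost at the sink, by $\frac12\one+\varepsilon E_3(\mu-(1-\gamma)z^0)$. The new expected cost is $\tilde J=\theta\one+\varepsilon E_3(J-z^0)$. Since $\lambda(1)=(1,2,1)$, every policy satisfies
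\begin{equation}\label{eq:ggi}
\sup_\nu G_w(\tilde J)\ \ge\ \theta+\varepsilon\max_d(y_d-z^0_d)\ \ge\ \theta+\frac\varepsilon4\,\delta(\pi,s_0,1)\ \ge\ \theta .
\end{equation}
If the machine has an infinite run, Lemma~\ref{lem:prog} and Proposition~\ref{prop:turn}(a) give a policy with $\tilde J=\theta\one$ against every adversary. Then $v^*=\theta$. Conversely, if $v^*\le\theta$, an optimal policy is tight at $(s_0,1)$. Proposition~\ref{prop:turn}(b) and Lemma~\ref{lem:prog} then give an infinite run.

\paragraph{Membership in $\Pi^0_1$.} Costs are nonnegative and bounded, so the optimal values of the $T$-round games increase to $v^*$. Thus $v^*\le\theta$ if and only if each of them is at most $\theta$. For each $T$ this is a sentence of the first-order theory of the reals, which is decidable by Tarski's theorem.

\paragraph{Theorem~\ref{thm:main}(c).} For uniform $w$, the game is a scalar discounted stochastic game. Its vector of values is the unique solution of the equations of \citet{Sha53}, and Tarski's theorem applies.

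For $D=2$, the condition $G_w(J)\le\theta$ is the conjunction of $w_1J_1+w_2J_2\le\theta$ and $w_2J_1+w_1J_2\le\theta$. \citet{BF16} prove that, in a turn-based stochastic game with two expected discounted-reward objectives, it is decidable whether a randomized strategy can guarantee two given rational thresholds. Replacing each cost $c$ by the reward $1-c$ gives the claim.

\paragraph{Theorem~\ref{thm:policy}(a).} There is an infinite decidable binary tree with no computable infinite path \citep{Kle52}. Take a nondeterministic two-counter machine that guesses bits one at a time and halts as soon as the guessed string leaves the tree. It has infinite runs, but no computable one.

Form the game used for Theorem~\ref{thm:main}(b), whose analysis did not use determinism. Then $v^*=\theta$, and by \eqref{eq:ggi} every optimal policy is tight at $(s_0,1)$.

Suppose that an optimal policy is computable. At any history, we can find an arm of positive probability by computing the probabilities accurately enough. From a tight triple at a label, we can thus find a transition rule and two payments of positive probability. By $(\ast)$, the continuations at both children are tight. Tightness at the guard shows, by Lemma~\ref{lem:prog}, that the transition is enabled. Tightness at the next label lets us repeat the step. This computes an infinite run, a contradiction.

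\paragraph{Theorem~\ref{thm:policy}(b).} We reduce from the truth of quantified Boolean formulas in 3-CNF, which is PSPACE-complete. Assign the $c$th prime $u_c$ to clause $c$. To a truth value of a variable, assign the multiplier $\prod u_c^{-1}$, taken over the clauses that this value satisfies. Build an acyclic program that visits the variables in order and then the clauses.
\begin{itemize}
\item An existential variable has two rules, one with the multiplier of each truth value.
\item A universal variable has one rule with multiplier $1$ and two children. Each child has one rule, with the multiplier of one truth value.
\item Clause $c$ has three rules, with multipliers $u_c$, $u_c^2$ and $u_c^3$.
\item The last node has only a terminal rule.
\end{itemize}
In a rule with multiplier $a$, give each child the weight $\gamma^5/(4\max(1,a)^2)$ times a rational factor in $(0,1]$. Give the last node curvature $1$. Working backwards, let $\kappa_s$ be the smallest value of $a^2\sum_i\omega_i\kappa_{s_i}$ over the rules of $s$ with all factors equal to $1$. Then choose the factor of each rule so that it is balanced. Condition \eqref{eq:bal} holds. All numbers have polynomial bit size, because each curvature is that of the following variable, clause or last node times a rational of polynomial size.

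The register can be returned to $1$ exactly when every clause has a true literal. So the start configuration with register $1$ lies in an invariant set if and only if the formula is true. In that case the set can be chosen with registers at most $1$, and the game built as for Theorem~\ref{thm:main}(b) has $v^*=\theta$.

Now suppose that the formula is false. At a configuration that lies in no invariant set, each rule is terminal with $x\ne1$, or has a child that again lies in no invariant set. Apply \eqref{eq:step} along the acyclic program. It shows that $\delta$ at the start is at least the minimum, over paths that end with a register $x\ne1$, of the product of the weights on the path times $(x-1)^2$. Each such number is a positive rational of polynomial bit size. By \eqref{eq:ggi}, $v^*\ge\theta+2^{-n_1}$ for an $n_1$ that is polynomial in the size of the formula. Computing $v^*$ to within $2^{-n_1-2}$ therefore decides the formula. \qed

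\section{Proof of Corollary~\ref{cor}}\label{app:cor}

For (a)--(c), use the fixed machine whose halting problem from given counter values is undecidable. The games of Steps 2 and 3 do not depend on the initial register $x_0$.

(a) In the game of Step 3, $z(s_0,x_0)$ is achievable if and only if the machine does not halt from $x_0$, by Proposition~\ref{prop:turn} and Lemma~\ref{lem:prog}. Rescale the costs into $[0,1]^3$ by an increasing affine map. After a round with cost $\mu$, continue as before with probability $\gamma$. Otherwise stop, in target $d$ with probability $(1-\mu_d)/3$ for $d=1,2,3$, and in a fourth absorbing state with the remaining probability. The new game is stopping, and target $d$ is reached with probability $(1-(1-\gamma)J_d)/3$. Upper bounds on $J$ thus become lower bounds on reachability probabilities. Inserting a chance vertex after each choice puts the game in the usual format with player vertices and chance vertices.

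(b) In the game of (a), assign the vector $e_d$ to target $d$ and $0$ to all other states. Then $\E\bar X^{(T)}$ converges to the vector of reachability probabilities, uniformly over both players' strategies. If the machine does not halt, Proposition~\ref{prop:turn}(a) delivers the point corresponding to $z(s_0,x_0)$ exactly. If it halts, $\max_d(y_d-z_d(s_0,x_0))$ is positive for every policy. By compactness it is bounded away from $0$, so the point is not approachable.

(c) By Proposition~\ref{prop:bandit}, the vector $(p^2,(1-p)^2)$ with $p=p_{s_0}(x_0)$ is achievable if and only if the machine does not halt from $x_0$.

(d) Take the game of Step 2 for an arbitrary deterministic machine, with $x_0=1$. Let nature draw $d\in\{1,2\}$ uniformly and reveal it only to the adversary, who receives component $d$ of the cost. The players observe actions but not payoffs. The value of this game is $\min_\pi(y_1+y_2)/2$. By Proposition~\ref{prop:bandit}, it is at most $1/4$ if and only if the machine does not halt. \qed

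\end{document}
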